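# Short Proofs for Iso-Periodic Event Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider robots that repeat fixed sequences of motions with a common period and have to avoid each other. Helmberg, Hofmann, and Wenzel model this task by the Iso-Periodic Event Scheduling Problem (IPESP) and prove that its feasibility version is *NP*-complete. We give a shorter proof, valid for every fixed period $T\ge 3$. It keeps their reduction from graph coloring, but replaces the verification by one observation: the time windows turn every offset variable into a comparison of two starting times, so that the remaining constraints are literally those of a coloring.

We also prove the equivalence of the IPESP and the original robot problem without the six cases of the earlier proof. For this, a blocking interval with coinciding ends has to be read as a full turn of the clock. An example shows that the equivalence fails if such an interval is read as empty.

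**Keywords.** automated systems, periodic event scheduling, computational complexity, graph coloring

## 1 Introduction

We consider the scheduling model for robot production lines introduced by [2]. Its main theorem says that deciding whether a given period admits a schedule is *NP*-complete [2, Theorem 12]. The theorem is stated for an integer program, the IPESP. A second result [2, Proposition 7] identifies this program with the Cycle Time Minimization Problem (CTMP), which describes the robots directly. We give self-contained proofs of both.

**The scheduling problem under investigation.** Each robot visits its states in a prescribed cyclic order, once per period, and may wait between motions. Certain stretches of motion of two robots must not overlap in time. The IPESP expresses these requirements by time windows on the arcs of a network, with a binary *offset* on each arc. Along certain circuits, the offsets must sum to one.

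**Earlier work on periodic scheduling.** The underlying Periodic Event Scheduling Problem (PESP) is due to [7]. Its hardness was derived from graph coloring by [6], and [4] show hardness even for treewidth two. These results do not apply directly to the IPESP, whose networks and offsets are restricted. Therefore [2] adapt the reduction of [6], using one two-state robot per vertex. We know of no other proof for the IPESP.

Summing time differences along circuits is a standard technique, going back to [7] and [5]. Reading a binary offset as the order of two events is standard as well. In railway timetabling, [1] separate two activities on the same track by prescribing such sums along short cycles. The disjointness criterion in our proof of Proposition 5 is of the same kind, and we claim no novelty for the criterion itself.

**Contribution and outline.** The gain lies in the arguments. In particular, the instances in our hardness proof are those of [2], and we do not offer a new reduction.

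Section 2 states the model and proves the equivalence. The proof in [2] distinguishes six cases according to where time zero falls. We work on the circle, where one substitution suffices. This also brings out a degenerate case in which the interval notation of [2] needs a correction; see Remark 6.

Section 3 proves *NP*-completeness and uses only the definitions of Section 2. The proof in [2] treats the two directions separately. For the converse, it constructs starting times by a modular shift, assigns offsets, and checks time windows, blocking circuits, and robot cycles in turn. Here, one equivalence covers both directions and both kinds of circuits, and no modular arithmetic is needed. The only external result used is the *NP*-completeness of graph coloring.

## 2 Robot Cycles and Blocking Circuits

We recall the model of [2], with $\mathbb N=\{1,2,\dots\}$. Each robot $r$ of a finite set $R$ has a directed cycle $(V_r,A_r)$ on at least two states. These *robot cycles* are disjoint, and $V$ and $\mathring A$ collect their states and arcs. The successor of a state $\alpha$ is $\alpha'$. Every arc $a\in\mathring A$ carries bounds $l_a,u_a\in\mathbb N$.

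Further given is a set $\mathcal C$ of *collision pairs* $\{(\beta,\gamma),(\delta,\alpha)\}$, where $\alpha,\beta\in V_r$ and $\gamma,\delta\in V_s$ for two different robots $r,s$. Such a pair forbids $r$ to be on its way from $\alpha$ to $\beta'$ while $s$ is on its way from $\gamma$ to $\delta'$.

For a period $T\in\mathbb N$ and starting times $x\in\{0,\dots,T-1\}^V$, put
$$\mathrm d(\alpha,\beta):=(x_\beta-x_\alpha)\bmod T .$$
For an arc set $K$, we write $\mathrm d(K):=\sum_{a\in K}\mathrm d(a)$, and likewise for other arc values. The interval $(i,j)|_T$ is the open arc of the circle $\mathbb R/T\mathbb Z$ that runs forward from $i$ until it next reaches $j$ modulo $T$. Its length lies in $(0,T]$.

**Definition 1 (CTMP).** The Cycle Time Minimization Problem asks for the least $T\in\mathbb N$ admitting some $x\in\{0,\dots,T-1\}^V$ with
$$l_a\le \mathrm d(a)\le u_a\quad\text{for } a\in\mathring A,\tag{1}$$
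$$\mathrm d(A_r)=T\quad\text{for } r\in R,\tag{2}$$
$$(x_\alpha,x_\beta+l_{(\beta,\beta')})|_T\cap(x_\gamma,x_\delta+l_{(\delta,\delta')})|_T=\emptyset\quad\text{for }\{(\beta,\gamma),(\delta,\alpha)\}\in\mathcal C.\tag{3}$$

To obtain a network, let $A$ consist of $\mathring A$ and the arcs of all collision pairs. Each new arc $(\beta,\gamma)$ receives the bounds
$$l_{(\beta,\gamma)}:=l_{(\beta,\beta')}\quad\text{and}\quad u_{(\beta,\gamma)}:=T.\tag{4}$$
The *blocking circuit* of a pair $\{(\beta,\gamma),(\delta,\alpha)\}$ consists of its two arcs, the path $P$ from $\alpha$ to $\beta$ in $A_r$, and the path $Q$ from $\gamma$ to $\delta$ in $A_s$. A path is empty if its ends coincide. Let $\mathcal D$ be the set of blocking circuits.

**Definition 2 (IPEN).** The Iso-Periodic Event Network is the tuple $(R,V,A,\mathcal D,l,u)$. By $\mathcal K$ we denote the set of all its robot cycles and blocking circuits.

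**Definition 3 (IPESP).** The Iso-Periodic Event Scheduling Problem asks for the least $T\in\mathbb N$ admitting $x\in\{0,\dots,T-1\}^V$ and $p\in\{0,1\}^A$ with
$$l_a\le x_\beta-x_\alpha+T\,p_a\le u_a\quad\text{for } a=(\alpha,\beta)\in A,\tag{5}$$
$$p(K)=1\quad\text{for } K\in\mathcal K.\tag{6}$$
In the *feasibility version*, $T$ is given and the question is whether such $x$ and $p$ exist.

The offsets can be eliminated from this formulation.

**Lemma 4.** For given $T$ and $x$, there is a $p$ satisfying (5) and (6) if and only if
$$l_a\le\mathrm d(a)\le u_a\quad\text{for } a\in A\qquad\text{and}\qquad \mathrm d(K)=T\quad\text{for } K\in\mathcal K.\tag{7}$$

*Proof.* Put $y_a:=x_\beta-x_\alpha+T\,p_a$ for $a=(\alpha,\beta)$. By telescoping, (6) means $y(K)=T$ for all $K\in\mathcal K$. Every arc lies on some $K$, and every $K$ has at least two arcs. So (5) and (6) force $0<y_a<T$, hence $y=\mathrm d$, which gives (7). Conversely, since $|x_\beta-x_\alpha|<T$, some $p\in\{0,1\}^A$ yields $y=\mathrm d$. □

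**Proposition 5.** With intervals read as above, the CTMP and the IPESP have the same feasible pairs $(T,x)$. In particular, they have the same optimal period.

*Proof.* On the robot cycles, (7) is just (1) and (2). Assume these, and fix a collision pair with paths $P$ and $Q$. It remains to show that (3) is equivalent to (7) for its two arcs and its blocking circuit.

The intervals in (3) start at $x_\alpha$ and $x_\gamma$ and have the lengths
$$L=\mathrm d(P)+l_{(\beta,\beta')}\quad\text{and}\quad M=\mathrm d(Q)+l_{(\delta,\delta')}.$$
Indeed, $x_\alpha+\mathrm d(P)\equiv x_\beta \pmod T$, and $0<L\le \mathrm d(A_r)=T$ because $(\beta,\beta')\notin P$. The same holds for $M$.

The intervals are disjoint exactly when the second fits into the complement of the first, leaving gaps $g,h\ge0$ at its two ends:
$$x_\alpha+L+g\equiv x_\gamma \pmod T,\qquad L+g+M+h=T .$$
Substitute $y=l_{(\beta,\beta')}+g$ and $z=l_{(\delta,\delta')}+h$. By (4), the condition becomes the existence of $y\ge l_{(\beta,\gamma)}$ and $z\ge l_{(\delta,\alpha)}$ with
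$$y\equiv x_\gamma-x_\beta \pmod T,\qquad \mathrm d(P)+y+\mathrm d(Q)+z=T .$$
These relations imply $z\equiv x_\alpha-x_\delta \pmod T$ and $0<y,z<T$. So the only candidates are $y=\mathrm d(\beta,\gamma)$ and $z=\mathrm d(\delta,\alpha)$. For them, the condition is (7), since the upper bounds $T$ hold automatically. □

**Remark 6.** In [2], the interval $(i,j)|_T$ is defined as $(i,j)$ for $i\le j<T$, as $(i,T)\cup[0,j\bmod T)$ for $i<T\le j$, and as $(i,T)\cup[0,j)$ for $j<i<T$. Under (1) and (2), the intervals in (3) satisfy $j\le i+T$. Hence this definition agrees with ours except for $i=j$, where it gives the empty set. For the first interval in (3), the exception requires $L=T$ and thus $\beta'=\alpha$. So Proposition 5 also holds with the notation of [2] if all collision pairs have $\beta'\ne\alpha$ and $\delta'\ne\gamma$.

In general, the correction is necessary. Take two robots with states $\alpha,\beta$ and $\gamma,\delta$, all bounds on their cycles equal to one, and the pair $\{(\beta,\gamma),(\delta,\alpha)\}$. For $T=2$, $x_\alpha=x_\gamma=1$, and $x_\beta=x_\delta=0$, both intervals are $(1,1)|_T$. If they count as empty, the CTMP is feasible, although both robots move all the time. The IPESP is infeasible by Lemma 4, because the robot cycles force $T=2$ and the blocking circuit forces $T\ge4$.

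## 3 The Complexity of the IPESP

This section proves the main theorem directly from Definition 3.

**Theorem 7.** The feasibility version of the IPESP is *NP*-complete. This holds for every fixed $T\ge3$, even if all robot cycles and blocking circuits have two arcs and all arcs have the bounds $l_a=1$ and $u_a=T$.

The proof starts from the following problem.

**Definition 8 ($k$-Coloring Problem).** Given a simple graph, decide whether its vertices can be labeled by $0,\dots,k-1$ so that adjacent vertices get different labels.

This problem is *NP*-complete when $k$ is part of the input [3], and already for $k=3$ [8]. Adding $k-3$ vertices, each adjacent to all other vertices, extends the latter result to every fixed $k\ge3$.

*Proof of Theorem 7.* A pair $(x,p)$ is a certificate that can be checked in polynomial time, so the problem is in *NP*.

Given a graph $G$, let $H$ arise by attaching a new leaf $v'$ to every vertex $v$. Replace each edge of $H$ by two opposite arcs with bounds $1$ and $T$. The edges $vv'$ become the robot cycles, and the edges of $G$ become the collision pairs, each of which is its own blocking circuit. This IPEN is built in polynomial time, and $\mathcal K$ has exactly one circuit per edge of $H$.

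Since $|x_\beta-x_\alpha|<T$, the time window $1\le x_\beta-x_\alpha+T\,p_{(\alpha,\beta)}\le T$ says precisely that
$$p_{(\alpha,\beta)}=1\iff x_\beta\le x_\alpha .$$
So the equation $p_{(\alpha,\beta)}+p_{(\beta,\alpha)}=1$ of an edge $\alpha\beta$ says that exactly one of $x_\beta\le x_\alpha$ and $x_\alpha\le x_\beta$ holds, that is, $x_\alpha\ne x_\beta$. The feasible $x$ are therefore the $T$-colorings of $H$. As a leaf can always avoid the color of its neighbor, $H$ has a $T$-coloring if and only if $G$ has one. □

**Remark 9.** By Lemma 4, lowering the upper bounds from $T$ to $T-1$ changes no solution. So the theorem also holds under the convention $u_a\le T-1$ that [2] use for robot arcs. By Proposition 5, it carries over to the CTMP with a given period.

## 4 Conclusion and Outlook

Both proofs rest on the fact that the offsets of the IPESP are determined by the starting times. On a circuit with two arcs and bounds $1$ and $T$, the offset equation says that two times differ, which gives *NP*-completeness. On a general blocking circuit, the constraints say that two intervals and two gaps fill one period, which gives the equivalence with the CTMP under the stated reading of intervals.

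The reduction needs an unbounded number of robots. Since the plants studied in [2] have only about ten, it would be of interest to settle the complexity for a fixed number of robots.

## References

[1] Enrico Bortoletto, Niels Lindner, and Berenike Masing. Periodic timetabling with cyclic order constraints. In *23rd Symposium on Algorithmic Approaches for Transportation Modelling, Optimization, and Systems (ATMOS 2023)*, OASIcs 115, pages 7:1–7:18, 2023.

[2] Christoph Helmberg, Tobias Hofmann, and David Wenzel. Periodic event scheduling for automated production systems. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2021.1101. Statement numbers and notation refer to the preprint version.

[3] Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Springer, 1972.

[4] Niels Lindner and Julian Reisch. An analysis of the parameterized complexity of periodic timetabling. *Journal of Scheduling*, 25:157–176, 2022.

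[5] Karl Nachtigall. *A branch and cut approach for periodic network programming*. Institut für Mathematik, 1994.

[6] Michiel A. Odijk. *Construction of periodic timetables. Pt. 1. A cutting plane algorithm*. TU Delft, 1994.

[7] Paolo Serafini and Walter Ukovich. A mathematical model for periodic scheduling problems. *SIAM Journal on Discrete Mathematics*, 2(4):550–581, 1989.

[8] Larry Stockmeyer. Planar 3-colorability is polynomial complete. *ACM SIGACT News*, 5(3):19–25, 1973.
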